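\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sign}{\operatorname{sign}}

\title{The Exact Exponential Rate of the Global Hoffman Constant\\ for Gaussian Perturbations of Arbitrary Wide Designs}
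\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global Hoffman constant of the LASSO measures the conditioning of its optimality system on the worst active set. It is exponentially large for designs with independent Gaussian entries, but one might hope that structured designs do better. We show that no structure which survives a small amount of noise can help. Take any $n\times d$ design with normalized columns and $(1+\varepsilon)n\le d\le e^{\sqrt n}$, and perturb it by Gaussian noise of relative size $\sigma\in[d^{-1+\varepsilon},1]$. With probability tending to one, the least singular value over all $n\times n$ submatrices is $\binom dn^{-1+o(1)}$. Consequently the global Hoffman constant is $\binom dn^{2+o(1)}$ for every penalty level $\lambda_n\ge\binom dn^{-1}$. These rates depend neither on the initial design nor on $\sigma$. The worst active-inactive interaction is $\binom dn^{1+o(1)}$, and no reweighting of the features lowers this exponent. For $d=2n-1$, we obtain the Balan--Wang conjecture, with the exact base $1/4$, for such perturbations of every frame. The conjecture for unperturbed frames remains open. Finally, under a restricted isometry condition, we give a data-driven penalty level for which the LASSO is Lipschitz over all responses with an absolute constant.
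\end{abstract}

\section{Introduction}

A Hoffman constant converts the residual of a linear system into a distance to its solutions~\citep{hoffman1952}. For the LASSO~\citep{tibshirani1996}, such constants enter convergence rates, stopping rules and sensitivity bounds. \citet{chaudhry2026explicit} recently expressed the constant of each sparse active set through two interpretable quantities: the curvature of the active features, and their interaction with the inactive ones. The global constant is the maximum over active sets. They describe it as typically of order $\sqrt d$, and they ask for probabilistic bounds, for bounds on nonsparse active sets, and for an analysis of structured designs.

The difficulty is that the maximum runs over exponentially many strongly dependent submatrices. For independent Gaussian entries, the worst one is exponentially ill-conditioned~\citep{rademacher2022,shmalo2026}. Real designs, however, have correlated, clustered or discrete features, and sensing matrices can be engineered. For an arbitrary design, the only lower bounds we know of are polynomial~\citep{balan2015,dadush2025}. This leaves room for a well-chosen design whose global constant is polynomial and stays so under measurement error.

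In this paper, we rule out that possibility for noise down to relative size nearly $1/d$, and we determine the exact rate. Let $A=\bar A+\sigma Z$, where $\bar A\in\R^{n\times d}$ is an \emph{arbitrary} matrix with columns of norm at most $\sqrt n$ and $Z$ has independent standard Gaussian entries. Suppose that $(1+\varepsilon)n\le d\le e^{\sqrt n}$ and $d^{-1+\varepsilon}\le\sigma\le1$. We prove that, with high probability,
\begin{equation}\label{eq:intro}
\min_{|S|=n}\sigma_{\min}\!\left(\frac{A_S}{\sqrt n}\right)=\binom dn^{-1+o(1)},
\qquad
H=\binom dn^{2+o(1)},
\end{equation}
where $H$ is the global Hoffman constant at any penalty level $\lambda_n\ge\binom dn^{-1}$. Smoothed analysis~\citep{spielman2004} usually asks how noise improves the worst input. Equation~\eqref{eq:intro} also covers the best input, and shows that the two have the same exponential rate.

The existing proofs use the fact that a hyperplane through the origin passes through the bulk of a centered random column. In our setting, a column is confined to a tiny neighborhood of an arbitrary point, which a typical hyperplane spanned by the other columns misses. Moreover, those hyperplanes may be nearly parallel. Our argument has three components: (i) a \emph{proximity} estimate, valid for every configuration in general position, which shows that about a $1/d$ fraction of the spanned hyperplanes pass very close to a typical column; (ii) a \emph{transversality} estimate, which shows that noise separates these hyperplanes whatever the spectrum of $\bar A$; and (iii) a second moment argument, which succeeds with probability about $\sigma$ for one column and can be run independently for almost $d$ columns.

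The result concerns the worst active set, which an estimator need not visit. We complement it by showing that, under the restricted isometry property, a suitable data-driven penalty keeps the LASSO uniformly stable over all responses.

The paper proceeds as follows. Section~\ref{sec:background} fixes the model and reviews earlier work. Section~\ref{sec:main} proves the main theorem on extreme submatrices. Section~\ref{sec:lasso} draws the consequences for the LASSO, the adaptive LASSO and the elastic net. Section~\ref{sec:tuning} gives the stable tuning rule, and Section~\ref{sec:discussion} states what remains open.

\section{Background and Related Work}\label{sec:background}

\subsection{The Global Hoffman Constant}

Write $X=A/\sqrt n$, with columns $x_1,\dots,x_d$, and $G=X^\top X$. The LASSO minimizes $\frac1{2n}\|A\beta-y\|_2^2+\lambda_n\|\beta\|_1$. Fix an active set $\cA\subseteq[d]$ and the signs on it. The equality part of the Karush--Kuhn--Tucker (KKT) system, in the active coefficients and the inactive subgradients, then has the matrix
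\begin{equation}\label{eq:kkt}
M_\cA=\begin{pmatrix}G_{\cA\cA}&0\\ G_{\cA^c\cA}&\lambda_nI\end{pmatrix}.
\end{equation}
Its Euclidean Hoffman constant is $\|M_\cA^\dagger\|_2$. When $G_{\cA\cA}$ is invertible, this is governed by the curvature term $\|G_{\cA\cA}^{-1}\|_2$ and the interaction term $\|G_{\cA^c\cA}G_{\cA\cA}^{-1}\|_2$.

\begin{definition}[Global affine Hoffman constant; \citealp{chaudhry2026explicit}]
The global Hoffman constant of the LASSO is $H:=\max_{\cA\subseteq[d]}\|M_\cA^\dagger\|_2$.
\end{definition}

A design is in \emph{general position} if every $n$ of its columns are linearly independent. For such a design, define
\begin{equation}
\omega(X):=\min_{|S|=n}\sigma_{\min}(X_S),
\qquad
\kappa(X):=\max_{|S|=n}\|X_S^{-1}X_{S^c}\|_{\max},
\end{equation}
where $\|\cdot\|_{\max}$ is the largest absolute entry. The second quantity is the \emph{circuit imbalance} of $X$. It is polynomially equivalent to the Stewart--Todd condition measure, and its infimum over column scalings controls scaling-invariant linear programming algorithms~\citep{dadush2020}.

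\subsection{Smoothed Designs}

Fix $\varepsilon\in(0,1)$ throughout.

\begin{assumption}[Smoothed design]\label{as:model}
The columns of $X$ are $x_j=\bar x_j+\rho g_j$, where $\rho:=\sigma/\sqrt n$, the centers $\bar x_j\in\R^n$ are deterministic with $\|\bar x_j\|_2\le1$, and $g_1,\dots,g_d$ are independent $\mathcal N(0,I_n)$ vectors. Moreover,
\begin{equation}
(1+\varepsilon)n\le d\le e^{\sqrt n},
\qquad
d^{-1+\varepsilon}\le\sigma\le1.
\end{equation}
\end{assumption}

The centers may be repeated, discrete or of low rank. The perturbed design is in general position almost surely. Put $\sB:=\binom dn$. Since $\sB\ge(d/n)^n$, there is $c_\varepsilon>0$ such that
\begin{equation}\label{eq:scale}
\log\sB\ge c_\varepsilon\,n\log(ed/n),
\qquad\text{and hence}\qquad
d=\sB^{o(1)}.
\end{equation}
All limits are taken as $n\to\infty$, uniformly over $d$, $\sigma$ and the centers. ``With high probability'' means with probability $1-o(1)$. We say that $Y=\sB^{a+o(1)}$ with high probability if, for each fixed $\eta>0$, we have $\sB^{a-\eta}\le Y\le\sB^{a+\eta}$ with high probability.

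By Gaussian concentration, $\Prob(\|g_j\|_2>2\sqrt n)\le e^{-n/2}$. Therefore the event
\begin{equation}
\cE:=\Big\{\max_j\|x_j\|_2\le3\Big\}
\end{equation}
holds with high probability.

\subsection{Earlier Bounds}

\citet{todd2001} bounded the expected logarithm of the Stewart--Todd measure of a Gaussian matrix from above. \citet{rademacher2022} proved that a Gaussian matrix with $d/n$ fixed above one has an exponentially ill-conditioned square submatrix. \citet{shmalo2026} found the exact rate in that setting. \citet{yang2026} extended it to independent identically distributed subgaussian entries with bounded density, and \citet{wen2026} give further universality results. The idea of applying a second moment argument to the hyperplanes spanned by the other columns comes from this line of work. What is new here is that the centers are arbitrary and the noise is polynomially small.

For deterministic matrices, \citet{balan2015} conjectured that $\omega(X)\le Cb^n\max_j\|x_j\|_2$ when $d=2n-1$, for universal constants $C$ and $b<1$. Their motivation was the stability of real phase retrieval. \citet{dadush2025} proved that $\kappa(X)\ge d/(\pi n^4)$ when $n\ge4$ and no two columns are collinear. They reduce to a packing argument for lines in a plane, and we use the same elementary packing in Lemma~\ref{lem:proximity}.

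In contrast with the global constant, the condition number of a single smoothed square matrix is polynomial in $n$ and $1/\sigma$ with high probability~\citep{sankar2006}.

\section{Extreme Submatrices of a Smoothed Design}\label{sec:main}

\begin{theorem}[Exact rate around every center]\label{thm:main}
Under Assumption~\ref{as:model}, with high probability,
\begin{equation}
\omega(X)=\sB^{-1+o(1)},
\qquad
\kappa(X)=\sB^{1+o(1)},
\qquad
\inf_W\kappa(XW^{-1})=\sB^{1+o(1)},
\end{equation}
where the infimum is over positive diagonal matrices $W$.
\end{theorem}

For $d=2n-1$, the first statement reads $\omega(X)=4^{-n+o(n)}$. This is the conclusion of the Balan--Wang conjecture for a perturbation of an arbitrary frame.

\subsection{No Submatrix Is Much Worse}

\begin{lemma}[Union bound]\label{lem:union}
Under Assumption~\ref{as:model}, $\Prob(\omega(X)\le t)\le\sB n^2t/\sigma$ for every $t>0$.
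\end{lemma}
\begin{proof}
Suppose that $\sigma_{\min}(X_S)\le t$. A unit singular vector has a coordinate of size at least $1/\sqrt n$, so some column of $X_S$ lies within $t\sqrt n$ of the span of the other $n-1$. Given those columns, the signed distance is Gaussian with standard deviation $\rho$. It lies in $[-t\sqrt n,t\sqrt n]$ with probability at most $t\sqrt n/\rho=tn/\sigma$. Now sum over the $n$ columns and the $\sB$ sets.
\end{proof}

For the converse, we split the columns into two groups. Let $\cV$ be a uniformly random subset of $[d]$, independent of $X$, of size
\begin{equation}
m:=\lceil d^{1-\varepsilon/2}\rceil,
\end{equation}
and let $\cP:=[d]\setminus\cV$. We call $\cV$ the \emph{test set} and $\cP$ the \emph{pool}. Each $(n-1)$-subset $S\subseteq\cP$ spans a hyperplane, with a unit normal $\nu_S$. The number of these subsets is
\begin{equation}\label{eq:N}
\sN:=\binom{d-m}{n-1}=\sB^{1+o(1)}.
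\end{equation}
To verify \eqref{eq:N}, note that $d-m-n\ge\varepsilon d/3$ for large $n$. Hence $1\le\binom dn/\binom{d-m}n\le\exp(nm/(d-m-n))=e^{o(n)}$. Also $\binom{d-m}n$ and $\sN$ differ by a factor of at most $d$, so \eqref{eq:scale} applies.

\subsection{Proximity}

The next lemma involves no noise. Its only randomness is the choice of indices.

\begin{lemma}[Proximity to spanned hyperplanes]\label{lem:proximity}
Let $y_1,\dots,y_N\in\R^n$ be in general position, with $N\ge n\ge3$ and $\|y_j\|_2\le3$. Let $r$ be an integer with $1\le r\le\min(n-2,N-n+2)$. Choose an $(n-2)$-subset $C\subseteq[N]$ uniformly, and then $v\notin C$ uniformly. For every $L\ge1$, with probability at least $1-2/L$,
\begin{equation}\label{eq:proximity}
\min_{w\notin C\cup\{v\}}\dist\big(y_v,\spn\{y_j:j\in C\cup\{w\}\}\big)
\le\frac{12\pi L^2}{(N-n+2)\sqrt r}.
\end{equation}
\end{lemma}
\begin{proof}
Let $P_C$ be the orthogonal projection onto the plane orthogonal to $\{y_j:j\in C\}$. We first show that $P_Cy_v$ is short. Let $f_C$ be any unit vector in this plane, chosen as a function of $C$.

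Generate $C$ as the first $n-2$ entries of a uniform permutation. Let $c_1,\dots,c_r$ be the first $r$ entries, and let $v_1,\dots,v_r$ be the $r$ entries that follow $C$. Each pair $(C,v_i)$ has the law of $(C,v)$, and $\langle f_C,y_{c_i}\rangle=0$. Thus
\begin{equation}
r\,\E|\langle f_C,y_v\rangle|
\le\E\sup_{\|f\|_2\le1}\sum_{i=1}^r\big(|\langle f,y_{v_i}\rangle|-|\langle f,y_{c_i}\rangle|\big).
\end{equation}
The law of $(c_i,v_i)_{i\le r}$ is invariant under swapping the members of any pair. We may therefore multiply the summands by independent Rademacher signs $\xi_i$.

The contraction principle~\citep[Section 4.2]{ledoux1991} states that $\E\sup_{t\in T}\sum_i\xi_i\psi(t_i)\le\E\sup_{t\in T}\sum_i\xi_it_i$ for bounded $T\subseteq\R^r$ and $1$-Lipschitz $\psi$. Taking $\psi=|\cdot|$ gives
\begin{equation}
r\,\E|\langle f_C,y_v\rangle|
\le2\,\E\sup_{\|f\|_2\le1}\sum_{i=1}^r\xi_i|\langle f,y_{v_i}\rangle|
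\le2\,\E\Big\|\sum_{i=1}^r\xi_iy_{v_i}\Big\|_2
\le6\sqrt r.
\end{equation}
Applying this to both vectors of an orthonormal basis of the plane yields $\E\|P_Cy_v\|_2\le12/\sqrt r$.

Next, fix $C$ and order the $N-n+2$ lines spanned by the vectors $P_Cy_j$, $j\notin C$, cyclically. Let $\gamma_j$ be the angle from line $j$ to the next line. These angles sum to $\pi$, so $\E\gamma_v=\pi/(N-n+2)$. If $w$ is the successor of $v$, the distance in \eqref{eq:proximity} is at most $\|P_Cy_v\|_2\,\gamma_v$. Applying Markov's inequality to each factor completes the proof.
\end{proof}

We now transfer this estimate to the centers of the test columns. Put $K:=(\log d)^{1/4}$. For $v\in\cV$, define
\begin{equation}
\cF_v:=\big\{S\subseteq\cP:\ |S|=n-1,\ |\langle\bar x_v,\nu_S\rangle|\le2K\rho\big\}.
\end{equation}
This family is determined by $\cV$ and the pool columns. It does not involve the noise $g_v$.

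\begin{proposition}[Many hyperplanes are within reach]\label{prop:reach}
With high probability, at least half of the indices $v\in\cV$ satisfy $|\cF_v|\ge\sN/(2d)$.
\end{proposition}
\begin{proof}
Choose $v$ uniformly in $\cV$, and choose an $(n-2)$-subset $C$ uniformly in $\cP$. Condition on $X$ and on $\cV\setminus\{v\}$, and suppose that $\cE$ holds. Then $(C,v)$ has the law in Lemma~\ref{lem:proximity} for the $N=d-m+1$ columns indexed by $\cP\cup\{v\}$.

Take $r=\lfloor\varepsilon n/3\rfloor$ and $L=\log d$. The right side of \eqref{eq:proximity} is then $O_\varepsilon\big((\log d)^2/(d\sqrt n)\big)$. This is at most $\rho$ for large $n$, because $\sigma\ge d^{-1+\varepsilon}$. So, with high probability, there is $w\in\cP\setminus C$ such that $S=C\cup\{w\}$ satisfies $|\langle x_v,\nu_S\rangle|\le\rho$.

Given the indices, $P_C$ is independent of $g_v$. Hence $\Prob(\|P_Cg_v\|_2>K)=e^{-K^2/2}=o(1)$. Since $\nu_S$ lies in the range of $P_C$, with high probability
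\begin{equation}
|\langle\bar x_v,\nu_S\rangle|\le|\langle x_v,\nu_S\rangle|+\rho\|P_Cg_v\|_2\le2K\rho.
\end{equation}
Thus $C$ is contained in a member of $\cF_v$ with probability $1-o(1)$.

By two applications of Markov's inequality, the following holds with high probability: for at least half of the $v\in\cV$, at least half of the sets $C$ are contained in a member of $\cF_v$. Each member contains $n-1$ such sets. For these $v$,
\begin{equation}
|\cF_v|\ge\frac1{2(n-1)}\binom{d-m}{n-2}=\frac{\sN}{2(d-m-n+2)}\ge\frac{\sN}{2d}.\qedhere
\end{equation}
\end{proof}

\subsection{Transversality}

Let $\varphi_{S,T}\in[0,\pi/2]$ be the angle between the lines spanned by $\nu_S$ and $\nu_T$. The following bound uses only the column norms, so it applies even to strongly spiked designs.

\begin{lemma}[Noise separates hyperplanes]\label{lem:angle}
Fix two $(n-1)$-sets $S,T$ with $j:=|S\setminus T|\ge1$, and put $k:=\lceil j/2\rceil$. For $0<t\le1/2$,
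\begin{equation}
\Prob\big(\{\sin\varphi_{S,T}\le t\}\cap\cE\big)\le\Big(\frac{12\,t}{\sigma}\sqrt{\frac nj}\Big)^k.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the columns in $T$. Write $\nu=\nu_T$ and $J=S\setminus T$, and set
\begin{equation}
z:=X_J^\top\nu,
\qquad
Y:=(I-\nu\nu^\top)X_J.
\end{equation}
Then $z$ is Gaussian with covariance $\rho^2I_j$ and is independent of $Y$. Let $Q$ be the orthogonal projection onto the span of $k$ orthonormal eigenvectors of $Y^\top Y$ with the smallest eigenvalues. On $\cE$ we have $\|Y\|_F^2\le9j$, so the $k$-th smallest eigenvalue is at most $9j/(j-k+1)\le18$. Hence $\|QY^\top\|_2\le\sqrt{18}$.

Up to sign, $\nu_S=\nu\cos\varphi+u\sin\varphi$, where $\varphi=\varphi_{S,T}$ and $u\perp\nu$ is a unit vector. The equation $X_J^\top\nu_S=0$ reads $z\cos\varphi=-Y^\top u\sin\varphi$. On the event in the statement, it follows that
\begin{equation}
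\|Qz\|_2\le\sqrt{18}\tan\varphi\le5t.
\end{equation}
Given $Y$, the vector $Qz$ has a $k$-dimensional density bounded by $(2\pi\rho^2)^{-k/2}$. The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. Therefore
\begin{equation}
\Prob(\|Qz\|_2\le5t\mid Y)\le\Big(\frac{5\sqrt e\,t}{\rho\sqrt k}\Big)^k.
\end{equation}
The claim follows from $k\ge j/2$ and $5\sqrt{2e}<12$.
\end{proof}

Set
\begin{equation}
j_0:=\Big\lceil\frac n{\log n}\Big\rceil,
\qquad
t_0:=\frac{\sigma}{60\sqrt{\log n}},
\qquad
\sD:=\sum_{j=0}^{j_0-1}\binom nj\binom dj.
\end{equation}
Call an ordered pair $(S,T)$ \emph{far} if $|S\setminus T|\ge j_0$. For each $S$, at most $\sD$ sets $T$ fail to be far from it, including $S$ itself. Since $j_0=o(n)$, \eqref{eq:scale} gives
\begin{equation}\label{eq:D}
\log\sD\le j_0\log(en/j_0)+j_0\log(ed/j_0)=o(\log\sB).
\end{equation}

The families $\cF_v$ depend on the pool, so we need an angle bound that holds for all large families at once.

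\begin{proposition}[Uniform transversality]\label{prop:transversal}
With high probability, every family $\cF$ of $(n-1)$-subsets of $\cP$ with $|\cF|\ge\sN/(2d)$ satisfies
\begin{equation}\label{eq:transversal}
\sum_{\substack{S,T\in\cF\\(S,T)\ \mathrm{far}}}\frac1{\sin\varphi_{S,T}}\le\frac{2|\cF|^2}{t_0}.
\end{equation}
\end{proposition}
\begin{proof}
Condition on $\cV$. For a far pair and $t\le t_0$, the bound in Lemma~\ref{lem:angle} is at most $(t/(5t_0))^k$, with $k\ge n/(2\log n)$. Summing over dyadic ranges gives
\begin{equation}
\E\left[\frac{\mathbf 1\{\sin\varphi_{S,T}\le t_0\}\,\mathbf 1_\cE}{\sin\varphi_{S,T}}\right]
\le\sum_{i\ge0}\frac{2^{i+1}}{t_0}\Big(\frac{2^{-i}}5\Big)^k
\le\frac{4\cdot5^{-k}}{t_0}
\le\frac1{d^4t_0}
\end{equation}
for large $n$, because $\log d\le\sqrt n$. By Markov's inequality, with high probability the far pairs in the entire pool with $\sin\varphi_{S,T}\le t_0$ contribute at most $\sN^2/(d^3t_0)$ in total. This is at most $|\cF|^2/t_0$ for every family in the statement. Each remaining far pair contributes at most $1/t_0$.
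\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:union} and \eqref{eq:scale} give $\omega(X)\ge\sB^{-1-o(1)}$ with high probability. On $\cE$, we also have $\inf_W\kappa(XW^{-1})\le\kappa(X)\le3/\omega(X)$. It remains to bound $\omega(X)$ from above and $\inf_W\kappa(XW^{-1})$ from below.

\emph{One test column.} Condition on $\cV$ and the pool columns, and suppose that the conclusions of Propositions~\ref{prop:reach} and~\ref{prop:transversal} hold. Both conclusions depend only on what we have conditioned on. Hence the vectors $(g_v)_{v\in\cV}$ remain independent and standard Gaussian. By \eqref{eq:N} and \eqref{eq:D},
\begin{equation}
\delta:=\frac{2d\,\sD}{\sN}=\sB^{-1+o(1)},
\end{equation}
and in particular $\delta\le1$ for large $n$. For $v\in\cV$, let
\begin{equation}
U_v:=\sum_{S\in\cF_v}\mathbf 1\{|\langle x_v,\nu_S\rangle|\le\delta\rho\}.
\end{equation}

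Fix $v$ with $|\cF_v|\ge\sN/(2d)$. For $S\in\cF_v$, the variable $\langle x_v,\nu_S\rangle/\rho$ is Gaussian with variance one and mean at most $2K$ in absolute value. Each event in the sum therefore has probability between $q\delta$ and $\delta$, where
\begin{equation}
q:=\sqrt{2/\pi}\,e^{-(2K+1)^2/2}=d^{-o(1)}.
\end{equation}
For a far pair, the two variables have a joint density bounded by $1/(2\pi\sin\varphi_{S,T})$. Both events then occur with probability at most $\delta^2/\sin\varphi_{S,T}$. Using \eqref{eq:transversal} and $\sD\le\delta|\cF_v|$, we obtain
\begin{equation}
\E U_v\ge q\delta|\cF_v|,
\qquad
\E U_v^2\le\delta\,\sD\,|\cF_v|+\frac{2\delta^2|\cF_v|^2}{t_0}\le\frac{3\delta^2|\cF_v|^2}{t_0}.
\end{equation}
By the Cauchy--Schwarz inequality, $\Prob(U_v>0)\ge q^2t_0/3$.

\emph{Many test columns.} Call $v$ \emph{successful} if $U_v>0$. These events are conditionally independent, and the last bound applies to at least $m/2$ of them. Moreover,
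\begin{equation}
\frac m2\cdot\frac{q^2t_0}3\ge d^{\,\varepsilon/2-o(1)}\longrightarrow\infty.
\end{equation}
So, with high probability, at least two test columns are successful. For a successful $v$, let $S_v$ be the lexicographically first set counted by $U_v$. Then
\begin{equation}
\omega(X)\le\big\|X_{S_v\cup\{v\}}^\top\nu_{S_v}\big\|_2=|\langle x_v,\nu_{S_v}\rangle|\le\delta\rho\le\sB^{-1+o(1)}.
\end{equation}

\emph{Rescaling.} For $v'\in\cV\setminus\{v\}$, the noise $g_{v'}$ is conditionally independent of $U_v$ and $S_v$. The probability that $v$ is successful and $|\langle x_{v'},\nu_{S_v}\rangle|\le\rho d^{-3}$ is therefore at most $d^{-3}$. By a union bound, with high probability this happens for no ordered pair.

Take two successful indices $v\ne v'$. When $x_{v'}$ is expanded in the basis indexed by $S_v\cup\{v\}$, its coefficient on $x_v$ has absolute value
\begin{equation}
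\frac{|\langle x_{v'},\nu_{S_v}\rangle|}{|\langle x_v,\nu_{S_v}\rangle|}\ge\frac1{d^3\delta}=\sB^{1-o(1)}.
\end{equation}
The same holds with $v$ and $v'$ interchanged. Replacing $X$ by $XW^{-1}$ multiplies these two coefficients by reciprocal factors, so one of them does not decrease. Hence $\kappa(XW^{-1})\ge1/(d^3\delta)$ for all $W$ simultaneously.
\end{proof}

\section{The Global Geometry of Sparse Regression}\label{sec:lasso}

We now return to the KKT matrix~\eqref{eq:kkt}. Recall that the adaptive LASSO with weight matrix $W$ is, after a change of variables, the LASSO with design $AW^{-1}$~\citep{zou2006}. The elastic net replaces $G_{\cA\cA}$ by $G_{\cA\cA}+\lambda_{n,2}I$~\citep{zou2005}.

\begin{theorem}[Smoothed global Hoffman constant]\label{thm:lasso}
Under Assumption~\ref{as:model}, the following hold with high probability.
\begin{enumerate}
\item[(i)] Simultaneously for all $\lambda_n\ge1/\sB$, we have $H=\sB^{2+o(1)}$. The same holds if the maximum defining $H$ is restricted to $|\cA|\le n$.
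\item[(ii)] The largest interaction satisfies
\begin{equation}
\max_{1\le|\cA|\le n}\|G_{\cA^c\cA}G_{\cA\cA}^{-1}\|_2=\sB^{1+o(1)}.
\end{equation}
The lower bound persists for the design $AW^{-1}$ for every positive diagonal $W$, even one chosen after seeing the data.
\item[(iii)] For all $\lambda_{n,2}\ge0$, the largest curvature term of the elastic net is
\begin{equation}
\max_{1\le|\cA|\le n}\|(G_{\cA\cA}+\lambda_{n,2}I)^{-1}\|_2=\frac1{\lambda_{n,2}+\sB^{-2+o(1)}}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\omega=\omega(X)$ and work on $\cE$, so that $\|X\|_2\le3\sqrt d$. Every nonempty $\cA$ either contains or is contained in a set of size $n$. In both cases, the smallest positive singular value of $X_\cA$ is at least $\omega$. Consequently,
\begin{equation}\label{eq:blocks}
\|G_{\cA\cA}^\dagger\|_2\le\frac1{\omega^2},
\qquad
\|G_{\cA^c\cA}G_{\cA\cA}^\dagger\|_2\le\frac{3\sqrt d}\omega.
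\end{equation}

If $(b_1,b_2)$ lies in the range of $M_\cA$, then one preimage is given by $\beta=G_{\cA\cA}^\dagger b_1$ and $g=(b_2-G_{\cA^c\cA}\beta)/\lambda_n$. Thus
\begin{equation}
\|M_\cA^\dagger\|_2\le\frac1{\omega^2}+\frac1{\lambda_n}\Big(1+\frac{3\sqrt d}\omega\Big),
\end{equation}
and this also holds for $\cA=\emptyset$. Conversely, if $\cA$ attains the minimum defining $\omega$, then $G_{\cA\cA}^{-1}$ is a block of $M_\cA^{-1}$ with norm $\omega^{-2}$. Theorem~\ref{thm:main} now gives (i).

For $|\cA|=n$, we have $G_{\cA^c\cA}G_{\cA\cA}^{-1}=(X_\cA^{-1}X_{\cA^c})^\top$. Hence the maximum in (ii) is at least $\kappa(X)$, and at least $\kappa(XW^{-1})$ after reweighting. The upper bound is \eqref{eq:blocks}. Finally, the maximum in (iii) equals $1/(\lambda_{n,2}+\omega^2)$.
\end{proof}

Part (iii) shows that the curvature bound $1/\lambda_{n,2}$ of \citet{chaudhry2026explicit} is asymptotically attained on supports of size at most $n$, unless $\lambda_{n,2}$ is exponentially small. Part (ii) shows that reweighting, which can suppress the interaction at a given support, cannot do so at all supports of the reweighted design.

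\subsection{Nonsparse Supports}

On a support larger than $n$, a fitted value determines an affine space of coefficients, and its angle with the sign constraints matters. For polyhedra $\Gamma_1,\Gamma_2$ that intersect, let $\tau(\Gamma_1,\Gamma_2)$ be the least constant such that $\dist(z,\Gamma_1\cap\Gamma_2)\le\tau\max_i\dist(z,\Gamma_i)$ for all $z$.

\begin{corollary}[Linear regularity with one extra feature]\label{cor:tau}
Under Assumption~\ref{as:model}, with high probability there are a set $\cA$ of size $n+1$ and a closed orthant $O\subseteq\R^{\cA}$ such that $\tau(\ker X_\cA,O)\ge\sB^{1-o(1)}$.
\end{corollary}
\begin{proof}
By the definition of $\kappa$, there is a set $\cA$ of size $n+1$ such that $\ker X_\cA$ is spanned by a vector $z$ with $|z_i|=\kappa(X)$ and $|z_j|=1$ for some $i\ne j$. Let $O$ agree with the signs of $z$ in every coordinate except $j$. Then $\ker X_\cA\cap O=\{0\}$, while $\dist(z,O)=1$ and $\|z\|_2\ge\kappa(X)$.
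\end{proof}

This conclusion holds whichever nullspace, restricted eigenvalue or isometry property the centers satisfy.

\subsection{Correlated Gaussian Designs}

\begin{corollary}[Arbitrary covariance]\label{cor:gaussian}
Let $(1+\varepsilon)n\le d\le e^{\sqrt n}$. Suppose that the rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\max_j\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge d^{-2+4\varepsilon}$. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:lasso} hold.
\end{corollary}
\begin{proof}
Put $\mu=\lambda_{\min}(\Sigma)$ and write $A=A'+\sqrt\mu\,Z$, where $A'$ is independent of $Z$ and has $\mathcal N(0,\Sigma-\mu I)$ rows. With high probability, every column of $A'$ has norm at most $2\sqrt n$. Given such an $A'$, the matrix $A/(2\sqrt n)$ satisfies Assumption~\ref{as:model} with $\sigma=\sqrt\mu/2$, once $n$ is large. The factor two does not affect any of the rates.
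\end{proof}

For example, consider the equicorrelated spiked model $\Sigma=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top$. Its global constant has the same exponential rate for all $0\le\varrho\le1-d^{-2+4\varepsilon}$.

\section{A Tuning Rule with Dimension-Free Stability}\label{sec:tuning}

The preceding results show that stability bounds based on $H$ are exponential. Stability over all responses can nevertheless be achieved by letting the penalty depend on the response in a Lipschitz way. Thresholds based on order statistics are familiar in iterative recovery~\citep{blumensath2009,maleki2010}. Our observation is that \emph{averaging} $s$ order statistics makes thresholding Lipschitz with an absolute constant. Globally Lipschitz sparse decoders were known to exist through an extension argument~\citep{cohen2022}; the decoder below is explicit and always returns a LASSO solution.

For $z\in\R^d$, let $z_1^*\ge z_2^*\ge\cdots$ be its ordered absolute entries, and let $\|z\|_{(k)}$ be the Euclidean norm of the first $k$ of them. Define
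\begin{equation}
\theta(z):=\frac1s\sum_{i=s+1}^{2s}z_i^*,
\qquad
\mathcal T(z)_j:=\sign(z_j)\,[\,|z_j|-\theta(z)\,]_+,
\qquad
\Phi_y(\beta):=\mathcal T\Big(\beta+\tfrac1nA^\top(y-A\beta)\Big).
\end{equation}

\begin{proposition}[Self-tuned LASSO]\label{prop:tuning}
Let $8s\le d$, and suppose that $\|G_{SS}-I\|_2\le1/12$ whenever $|S|\le8s$. For every $y\in\R^n$, the map $\Phi_y$ has a unique fixed point $\hat\beta(y)$, with the following properties.
\begin{enumerate}
\item[(i)] It is $2s$-sparse and solves the LASSO for some $\lambda_n=\lambda_n(y)\ge0$.
\item[(ii)] For every $2s$-sparse $\beta$, we have $\|\Phi_y(\beta)-\hat\beta(y)\|_2\le\frac12\|\beta-\hat\beta(y)\|_2$, and hence $\|\beta-\hat\beta(y)\|_2\le2\|\beta-\Phi_y(\beta)\|_2$.
\item[(iii)] For all $y,y'\in\R^n$, we have $\|\hat\beta(y)-\hat\beta(y')\|_2\le13\|y-y'\|_2/\sqrt n$.
\item[(iv)] If $y=A\beta^*+e$ with $\beta^*$ $s$-sparse, then $\|\hat\beta(y)-\beta^*\|_2\le24\sqrt s\,\|A^\top e/n\|_\infty$.
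\end{enumerate}
\end{proposition}
\begin{proof}
Since $\theta(z)\ge z_{2s}^*$, the vector $\mathcal T(z)$ is $2s$-sparse. The sum of the $k$ largest absolute entries is a norm, and it is bounded by $\sqrt k\,\|\cdot\|_{(k)}$. The function $s\theta$ is the difference of two such norms, so
\begin{equation}
|\theta(z)-\theta(z')|\le\frac{1+\sqrt2}{\sqrt s}\,\|z-z'\|_{(4s)}.
\end{equation}
Soft thresholding is $1$-Lipschitz both in its argument and in its threshold. The difference $\mathcal T(z)-\mathcal T(z')$ has at most $4s$ nonzero entries. Therefore
\begin{equation}\label{eq:T}
\|\mathcal T(z)-\mathcal T(z')\|_2\le\|z-z'\|_{(4s)}+2\sqrt s\,|\theta(z)-\theta(z')|\le6\|z-z'\|_{(4s)}.
\end{equation}

For $4s$-sparse $h$, the hypothesis gives $\|(I-G)h\|_{(4s)}\le\|h\|_2/12$. Combining this with \eqref{eq:T}, for $2s$-sparse $\beta$ and $\beta'$,
\begin{equation}\label{eq:contract}
\|\Phi_y(\beta)-\Phi_{y'}(\beta')\|_2\le\tfrac12\|\beta-\beta'\|_2+6\,\|A^\top(y-y')/n\|_{(4s)}.
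\end{equation}
Thus $\Phi_y$ is a contraction on the closed set of $2s$-sparse vectors, which contains its range. This proves existence, uniqueness and (ii). The fixed-point equation is the LASSO optimality condition with $\lambda_n$ equal to the threshold at the fixed point, which gives (i).

Applying \eqref{eq:contract} to two fixed points yields
\begin{equation}
\|\hat\beta(y)-\hat\beta(y')\|_2\le12\,\|A^\top(y-y')/n\|_{(4s)}.
\end{equation}
Part (iii) follows because $\|X_S\|_2\le\sqrt{13/12}$ for $|S|\le4s$. Finally, $\theta(\beta^*)=0$, so $\hat\beta(A\beta^*)=\beta^*$. Taking $y'=A\beta^*$ gives (iv).
\end{proof}

\section{Discussion}\label{sec:discussion}

We determined the exponential rate of the global Hoffman constant of the LASSO for Gaussian perturbations of arbitrary wide designs, at noise levels down to $d^{-1+\varepsilon}$. The rate is fixed by the number of square submatrices alone. In this regime, useful guarantees must therefore restrict the active sets under consideration, either along a trajectory as in \citet{chaudhry2026trajectory} or through the tuning rule as in Section~\ref{sec:tuning}. Three questions remain open.

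\begin{itemize}
\item \textbf{Smaller noise.} We do not prove the Balan--Wang conjecture for unperturbed designs. The lower bound on $\sigma$ is used twice: to reach the nearby hyperplanes in Proposition~\ref{prop:reach}, and to ensure that some test columns succeed. With high probability, the perturbation moves each $n\times n$ submatrix by at most $2\sigma\sqrt n$ in norm. Extending Theorem~\ref{thm:main} to every inverse-polynomial $\sigma$ would thus give a superpolynomial bound for all designs, which to our knowledge is not known.

\item \textbf{Active sets that are attained.} The constant $H$ ranges over all supports. Our theorems do not assert that the unweighted LASSO selects an ill-conditioned support for some response. Determining which centers force this would require control of the faces of the convex hull of the signed columns.

\item \textbf{Discrete perturbations.} The centers may be discrete, but our noise has a density. Under discrete noise, exactly singular submatrices can occur, and one would need to bound the smallest \emph{positive} singular value.
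\end{itemize}

\end{document}
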